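\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\tA}{\tilde{\mathbf{A}}}
\newcommand{\tB}{\tilde{\mathbf{B}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cp}{\mathsf{C}}
\allowdisplaybreaks

\begin{document}

\title{Two-Sided Private Batch Matrix Multiplication with Leakage: Download Capacity and Local Randomness for Long Inner Dimension}
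\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two independent sources hold sequences $\bA$ and $\bB$ of uniformly distributed matrices over a finite field and encode them separately for $N$ servers. A user must obtain the products from the responses of any $k$ servers, while any $\ell<k$ colluding servers may learn at most rational fractions $\alpha$ of $\bA$ and $\beta$ of $\bB$. We fix the outer dimensions and let the inner dimension $D$ grow. For $N=k$ and all $\ell,\alpha,\beta$, we determine the limit of the download capacity, as well as the least local randomness that each source needs for a non-vanishing rate. The converses hold for nonlinear schemes, every field, and every batch size. Without an honest majority, i.e., for $k\le2\ell$, there is a sharp threshold for every $N\ge k$: the capacity is $\Theta(1/D)$ if $\alpha+\beta<1$ and is bounded away from zero if $\alpha+\beta\ge1$. For $k>2\ell$ and $\alpha=\beta\le\ell/k$, the limit is $\frac{k-2\ell}{k(1-2\alpha)}$ when $N=k$, and this value remains achievable with $N-k$ stragglers if and only if $\alpha\le\ell/N$. Our main tool replaces an arbitrary leakage by the exposure of whole subspaces of rows and columns. It connects the problem to the Erd\H{o}s--Ko--Rado theorem.
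\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ecure} distributed matrix multiplication lets a user obtain matrix products from servers that are not trusted with the factors. Chang and Tandon \cite{CT} posed it as a capacity problem in two versions: a one-sided version, where one factor is public, and a two-sided version, where both are private. With $k$ servers and perfect privacy against any $\ell$ of them, the one-sided download capacity is $1-\ell/k$ \cite{CT,JJ}. Jia and Jafar \cite{JJ} proved that the two-sided capacity tends to $\max(0,1-2\ell/k)$ as the inner dimension grows. This regime arises, for example, when one computes the cross-covariance of two data sets with many records. The product is then much smaller than its factors, and perfect privacy at a non-vanishing rate requires an honest majority.

Morteza and Chou \cite{MC} asked how much communication and randomness can be saved if a coalition may learn a fraction $\alpha$ of the private data. For the one-sided problem with square matrices, they obtained the capacity $\min\big(1,\frac{k-\ell}{k(1-\alpha)}\big)$ and the optimal rate of local randomness. In the two-sided problem, leakage may do more than improve a constant, since it may remove the need for an honest majority.

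In this paper, we take up their question when both factors are private. Two sources separately encode batches $\bA$ and $\bB$ of uniform $C\times D$ and $D\times E$ matrices for $N$ servers. Any $k$ responses must determine the products, and any $\ell$ servers may learn at most a fraction $\alpha$ of $\bA$ and a fraction $\beta$ of $\bB$. All our results are for fixed $C,E$, rational $\alpha,\beta$, and $D\to\infty$. Our contributions are as follows.
\begin{itemize}
\item[(i)] For $N=k$, we determine the limit of the capacity for all $\ell,\alpha,\beta$. Its reciprocal is piecewise linear in $(\alpha,\beta)$ where it is finite, and depends on how the leakage is divided between the sources.
\item[(ii)] For every $N\ge k$, we find the exact leakage needed to dispense with an honest majority. If $k\le2\ell$ and $\alpha+\beta<1$, then every scheme downloads a constant fraction of the size of the factors. If $\alpha+\beta\ge1$, then a constant multiple of the size of the product suffices.
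\item[(iii)] For $N=k$, we determine all pairs of local randomness rates that are compatible with a non-vanishing download rate.
\item[(iv)] For $k>2\ell$ and $k\min(\alpha,\beta)\le\ell(1-|\alpha-\beta|)$, we determine exactly how many stragglers can be tolerated without lowering the limiting capacity.
\end{itemize}

\subsection{Related works}
The closest results are \cite[Theorem 2]{JJ} and \cite{MC}. The former covers $\alpha=\beta=0$ and $N=k$ over large fields. For that case it gives sharper error terms than ours and only requires $D/\min(C,E)\to\infty$. Schemes of rate $1-2\ell/k$ also appear in \cite{KES}, and the optimal download rate of linear homomorphic secret sharing with perfect privacy is studied in \cite{FIKW,BW}. We take the leakage measure and the question of local randomness from \cite{MC}, whose setting corresponds to $\beta=1$. For perfect privacy, the scheme of Mital, Ling, and G\"und\"uz \cite{MLG} uses $\ell/(k-2\ell)$ random symbols per data symbol. A separate line of work minimizes the number of servers, e.g., \cite{GASP,BDT}.

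Imperfect privacy has also been traded against sparsity \cite{BEWX}, against the accuracy of real-valued multiplication without an honest majority \cite{CJC,HC}, and against the user's computation with a single server \cite{CDS}. These works do not address download capacity. We know of no earlier capacity result for the two-sided problem with fractional leakage of both factors.

\subsection{Main differences with previous works}
The converse in \cite{MC} conditions on $\bB$, so it does not capture the cost of hiding both factors. The converse in \cite{JJ} substitutes special values for $\bB$ to obtain a private information retrieval scheme. That step needs perfect privacy, because a leaky encoder may reveal those special values completely. More generally, a bound on mutual information does not say where the leaked information lies. It may be nonlinear, and it may be spread over the batch and over the inner dimension.

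We show in Lemma~\ref{lem:main} that, when the download is small compared with the factors, one may treat each coalition as if it saw whole subspaces of rows of $\bA$ and of columns of $\bB$, with average dimension bounded by the leakage. The proof builds on blockwise density and density-restoring partitions, which come from lifting theorems in communication complexity \cite{GLMWZ,GPW,CFKMP}, and on the inner-product extractor \cite{CG}. Those lifting theorems lose constant factors and need blocks of length at least logarithmic in their number. A capacity result can afford neither. We remove the first loss by integrating over the density threshold, in the spirit of principal partitions \cite{Fuj}, and the second by bounding an entropy instead of a statistical distance. Once the subspaces are available, the converses follow from Han's inequality and the Erd\H{o}s--Ko--Rado theorem \cite{EKR}.

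Our coding schemes combine known components, which we credit in Section~\ref{sec:ach}. The main new content is the proof that these combinations are optimal.

\subsection{Paper organization}
Section~\ref{sec:prob} gives the model, and Section~\ref{sec:res} states the results. Sections~\ref{sec:conv} and~\ref{sec:ach} contain the converse and achievability proofs. Section~\ref{sec:concl} lists what remains open. The appendices prove two lemmas.

\section{Problem Statement}\label{sec:prob}
\textbf{Notation}: $\Fq$ is any finite field. Entropies and unsubscripted logarithms are in base $q$. We write $[N]\triangleq\{1,\dots,N\}$, $[N]^{=j}$ for the family of $j$-element subsets of $[N]$, and $[a]^+\triangleq\max(0,a)$. For a set $\cS$, $Z_\cS\triangleq(Z_i)_{i\in\cS}$. We fix integers $1\le\ell<k\le N$ and $C,E\ge1$, and $\alpha,\beta\in[0,1]\cap\mathbb{Q}$. Constants in asymptotic notation may depend on these parameters, but not on $q$, $D$, or the batch size $m$.

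\begin{defn}
An $(N,k,r_A,r_B)$-coding scheme with batch size $m$ consists of
\begin{itemize}
\item sequences $\bA=(A_s)_{s\in[m]}$ and $\bB=(B_s)_{s\in[m]}$, uniform over $(\Fq^{C\times D})^m$ and $(\Fq^{D\times E})^m$;
\item local randomness $R_A$ and $R_B$, uniform over $\Fq^{r_A}$ and $\Fq^{r_B}$, with $\bA,\bB,R_A,R_B$ mutually independent;
\item for each $i\in[N]$, arbitrary encoding functions $(\bA,R_A)\mapsto\tA_i$ and $(\bB,R_B)\mapsto\tB_i$;
\item for each $i\in[N]$, an arbitrary processing function $(\tA_i,\tB_i)\mapsto Z_i$.
\end{itemize}
Server $i$ receives $(\tA_i,\tB_i)$ and responds with $Z_i$. The user wants $\bF\triangleq(A_sB_s)_{s\in[m]}$.
\end{defn}

As in \cite{JJ}, the two sources encode independently. A single encoder that knew both factors could simply share their product. For $\cS\subseteq[N]$, define
\[
\alpha_\cS\triangleq\frac{I(\bA;\tA_\cS)}{H(\bA)},\qquad \beta_\cS\triangleq\frac{I(\bB;\tB_\cS)}{H(\bB)}.
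\]

\begin{defn}
A coding scheme is $(\ell,\alpha,\beta)$-private if
\begin{align}
H(\bF|Z_\cI)&=0,\quad\forall\cI\in[N]^{=k}, &&\text{(Recoverability)}\label{eq:rec}\\
\alpha_\cS\le\alpha,\quad\beta_\cS&\le\beta,\quad\forall\cS\in[N]^{=\ell}. &&\text{(Privacy)}\label{eq:priv}
\end{align}
Its download cost and rate are
\[
\Gamma\triangleq\frac{\max_{\cI\in[N]^{=k}}\sum_{i\in\cI}H(Z_i)}{mCE},\qquad
\Lambda\triangleq\frac{H(\bF)}{\max_{\cI\in[N]^{=k}}\sum_{i\in\cI}H(Z_i)}.
\]
The capacity $\Cp_D$ is the supremum of $\Lambda$ over all $(\ell,\alpha,\beta)$-private schemes of all batch sizes. A pair of randomness rates $(\rho_A,\rho_B)$ is achievable if there is a sequence of such schemes, indexed by $D$, with $\liminf\Lambda>0$, $\limsup r_A/H(\bA)\le\rho_A$, and $\limsup r_B/H(\bB)\le\rho_B$.
\end{defn}

The matrix $B_s$ has rank $E$ with probability at least $1-q^{E-D}$, and $A_sB_s$ is then uniform. Hence $(1-q^{E-D})mCE\le H(\bF)\le mCE$, so that
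\begin{equation}
(1-q^{E-D})/\Gamma\le\Lambda\le1/\Gamma.\label{eq:LG}
\end{equation}

\section{Main Results}\label{sec:res}
We call the parameters \emph{admissible} if $k>2\ell$ or $\alpha+\beta\ge1$. For admissible parameters, define
\begin{equation}
\eta\triangleq\min\Big(\alpha,\beta,\frac{\ell}{k}\Big),\qquad
\theta\triangleq\frac{\ell(1-\alpha-\beta)}{k-2\ell}\ \ (k\neq2\ell),\qquad
\delta\triangleq\begin{cases}[\theta-\eta]^+&\text{if }k>2\ell\\0&\text{if }k=2\ell\\ [\eta-\theta]^+&\text{if }k<2\ell\end{cases}\label{eq:param}
\end{equation}
and
\begin{equation}
\Cp^*\triangleq\frac{k-\ell}{k(1-\eta+\delta)}.\label{eq:cap}
\end{equation}

\begin{thm}[Communication Rate]\label{th:rate}
Let $N=k$. If the parameters are admissible, then
\[
\Cp_D=\Cp^*+O\Big(\sqrt{(\ln D)/D}\Big).
\]
Otherwise, $\Cp_D=\Theta(1/D)$.
\end{thm}
\begin{proof}
See Section~\ref{sec:convrate} for the converse and Section~\ref{sec:achrate} for the achievability.
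\end{proof}

\begin{cor}\label{cor:sym}
If $N=k$ and $\alpha=\beta$, then
\[
\lim_{D\to\infty}\Cp_D=\begin{cases}
1&\text{if }\alpha\ge\ell/k\\[1mm]
\frac{k-2\ell}{k(1-2\alpha)}&\text{if }k>2\ell\text{ and }\alpha<\ell/k\\[1mm]
\frac{(k-\ell)(2\ell-k)}{k(3\ell-k-2\ell\alpha)}&\text{if }k<2\ell\text{ and }1/2\le\alpha<\ell/k\\[1mm]
0&\text{if }k\le2\ell\text{ and }\alpha<1/2.
\end{cases}
\]
\end{cor}

For $k=2\ell$, the limit in Corollary~\ref{cor:sym} jumps from $0$ to $1$ at $\alpha=1/2$. At $\alpha=\beta=0$, Theorem~\ref{th:rate} gives the limit found in \cite{JJ}. At $\beta=1$, we have $\delta=0$, and \eqref{eq:cap} is the expression found in \cite{MC} for square matrices. One might expect the general answer for $k>2\ell$ and $\alpha+\beta<1$ to be the minimum of $\frac{k-2\ell}{k(1-\alpha-\beta)}$ and the two one-sided expressions. This is false. For $(k,\ell,\alpha,\beta)=(3,1,\frac12,0)$, that minimum is $2/3$, whereas $\Cp^*=4/9$.

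\begin{thm}[Local Randomness]\label{th:rand}
Let $N=k$ and let the parameters be admissible. A pair $(\rho_A,\rho_B)$ is achievable if and only if $\rho_A\ge\rho(\alpha)$ and $\rho_B\ge\rho(\beta)$, where, with $\theta$ as in \eqref{eq:param},
\[
\rho(z)\triangleq\begin{cases}
\Big[\max\Big(\frac{\ell(1-z)}{k-\ell},\theta\Big)-z\Big]^+&\text{if }k>2\ell\\[2mm]
\Big[\frac{\ell(1-z)}{k-\ell}-z\Big]^+&\text{if }k=2\ell\\[2mm]
\Big[\frac{\ell(1-z)}{k-\ell}-\min(z,\theta)\Big]^+&\text{if }k<2\ell.
\end{cases}
\]
\end{thm}
\begin{proof}
See Sections~\ref{sec:convrand} and~\ref{sec:achrand}.
\end{proof}

Theorems~\ref{th:rate} and~\ref{th:rand} describe separate optima, which we attain with different schemes. The next theorem concerns stragglers.

\begin{thm}[Stragglers]\label{th:strag}
Let $N\ge k$.
\begin{itemize}
\item[(i)] If the parameters are admissible, then $0<\liminf\Cp_D\le\limsup\Cp_D\le\Cp^*$. Otherwise, $\Cp_D=\Theta(1/D)$.
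\item[(ii)] Suppose that $k>2\ell$ and $k\min(\alpha,\beta)\le\ell(1-|\alpha-\beta|)$. If
\begin{equation}
N\min(\alpha,\beta)\le\ell(1-|\alpha-\beta|),\label{eq:free}
\end{equation}
then $\Cp_D\to\Cp^*$. If \eqref{eq:free} fails, then $\limsup\Cp_D<\Cp^*$.
\end{itemize}
\end{thm}
\begin{proof}
See Sections~\ref{sec:convrate} and~\ref{sec:convstrag} for the converse and Sections~\ref{sec:achrate} and~\ref{sec:achstrag} for the achievability.
\end{proof}

Transposing all matrices exchanges the two sources. In the proofs we therefore assume $\beta\le\alpha$, except in Section~\ref{sec:convrand}, where no ordering is used. Under this assumption,
\begin{equation}
k>2\ell\text{ and }\delta>0\quad\Longrightarrow\quad\eta=\beta\text{ and }1-\eta+\delta=1-2\beta+\theta,\label{eq:dpos}
\end{equation}
because $k>2\ell$ and $\beta\ge\ell/k$ imply $\theta\le\ell/k=\eta$.

\section{Converse Proof}\label{sec:conv}
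Fix an $(\ell,\alpha,\beta)$-private scheme with download cost $\Gamma$.

\subsection{Exposed Subspaces}
A \emph{row family} is a sequence $\bU=(U_s)_{s\in[m]}$ of subspaces of $\Fq^{1\times C}$, and $\dim\bU\triangleq\sum_s\dim U_s$. Fix a basis of every subspace. We write $\bU\bA$ for the list of rows $uA_s$, where $s\in[m]$ and $u$ runs over the basis of $U_s$, and define $\bU\bF$ likewise. A \emph{column family} $\bV=(V_s)_{s\in[m]}$ consists of subspaces of $\Fq^{E\times1}$, and $\bB\bV$ and $\bF\bV$ are the corresponding lists of columns. For $\epsilon\in(0,1)$, define
\begin{equation}
\gamma\triangleq\frac{C+E+\log_2(2/\epsilon)}{\epsilon D},\qquad
K_0\triangleq2+2^{N+1}\frac{C^2+E^2}{CE},\qquad
\xi\triangleq\epsilon+\gamma(\Gamma+K_0).\label{eq:xi}
\end{equation}

\begin{lem}\label{lem:main}
For every $\epsilon\in(0,1)$, there is a random variable $J$, jointly distributed with the variables of the scheme, that determines a row family $\bU(\cS)$ and a column family $\bV(\cS)$ for each $\cS\subseteq[N]$, both zero for $\cS=\emptyset$, with the following properties. Let $s$ be uniform on $[m]$ and independent of everything else, and put
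\[
x_\cS\triangleq\frac{\dim U_s(\cS)}{C},\qquad y_\cS\triangleq\frac{\dim V_s(\cS)}{E},\qquad h(\cdot|\cdot)\triangleq\frac{H(\cdot|\cdot,J)}{mCE}.
\]
Then, for all $\cS,\cT\subseteq[N]$ with $|\cS\cup\cT|\le k$,
\begin{gather}
\EE[x_\cS]\le\alpha_\cS+\xi,\qquad\EE[y_\cT]\le\beta_\cT+\xi,\label{eq:size}\\
h\big(\bF\,\big|\,Z_{\cS\cup\cT},\bU(\cS)\bF,\bF\bV(\cT)\big)\ge\EE[(1-x_\cS)(1-y_\cT)]-\xi.\label{eq:hidden}
\end{gather}
\end{lem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

In words, the part of the product that lies outside the rows exposed to $\cS$ and the columns exposed to $\cT$ keeps almost full entropy given the responses of $\cS\cup\cT$. It is essential that $\bU(\cS)$ does not depend on $\cT$, and that $\bV(\cT)$ does not depend on $\cS$. If $\Gamma$ is bounded, then the choice $\epsilon=\sqrt{(\ln D)/D}$ gives
\begin{equation}
\xi=O\Big(\sqrt{(\ln D)/D}\Big).\label{eq:xismall}
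\end{equation}

\subsection{Rate}\label{sec:convrate}
Let $g\triangleq(1-\ell/k)\Gamma$. Let $\Eb$ denote an expectation that also averages over a uniform $\cS\in[N]^{=\ell}$ and, when $\cT$ appears, over a uniform $\cT\in[N]^{=\ell}$ disjoint from $\cS$. By \eqref{eq:priv} and \eqref{eq:size},
\begin{equation}
\bar x\triangleq\Eb[x_\cS]\le\alpha+\xi,\qquad\bar y\triangleq\Eb[y_\cS]\le\beta+\xi.\label{eq:bars}
\end{equation}

\begin{lem}\label{lem:ineq}
If $|\cS\cup\cT|=k$, then
\begin{equation}
\EE[(1-x_\cS)(1-y_\cT)]\le\xi\qquad\text{and}\qquad\alpha_\cS+\beta_\cT\ge1-3\xi.\label{eq:cover}
\end{equation}
Moreover,
\begin{equation}
g\ge1-\Eb[x_\cS y_\cS]-2\xi.\label{eq:one}
\end{equation}
If $k>2\ell$, then, with $\kappa\triangleq\frac{k-\ell}{k-2\ell}$ and $\Phi\triangleq\Eb[y_\cS(1-x_\cS)]+\Eb[x_\cS y_\cT]\ge0$,
\begin{equation}
g\ge1-2\beta+\theta+(\kappa-1)(\alpha-\bar x)+(\kappa+1)(\beta-\bar y)+\Phi-(\kappa+1)\xi.\label{eq:two}
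\end{equation}
\end{lem}
\begin{proof}
If $|\cS\cup\cT|=k$, the left side of \eqref{eq:hidden} is zero by \eqref{eq:rec}. This gives the first part of \eqref{eq:cover}. The second follows from $(1-x)(1-y)\ge1-x-y$ and \eqref{eq:size}.

Next, fix $\cS\subseteq\cI$ with $|\cS|=\ell$ and $|\cI|=k$, and let $G\triangleq\bU(\cS)\bF$. We have
\begin{align}
h(G|Z_\cS)&\ge h(G|Z_\cS,\bF\bV(\cS))\nonumber\\
&\overset{\mathrm{(a)}}{=}h(\bF|Z_\cS,\bF\bV(\cS))-h(\bF|Z_\cS,\bF\bV(\cS),G)\nonumber\\
&\overset{\mathrm{(b)}}{\ge}\EE[1-y_\cS]-\xi-\EE[(1-x_\cS)(1-y_\cS)]\nonumber\\
&=\EE[x_\cS(1-y_\cS)]-\xi,\label{eq:G}
\end{align}
where
\begin{enumerate}
\item[(a)] holds because $G$ is a function of $(\bF,J)$;
\item[(b)] holds by \eqref{eq:hidden} for the pair $(\emptyset,\cS)$, and because $J$, $G$, and $\bF\bV(\cS)$ determine all but $(C-\dim U_s(\cS))(E-\dim V_s(\cS))$ entries of the $s$-th product in suitable bases.
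\end{enumerate}
By \eqref{eq:rec}, $G$ is a function of $(Z_\cI,J)$. Therefore,
\begin{equation}
\frac{1}{mCE}\sum_{i\in\cI\setminus\cS}H(Z_i)\ge h(Z_{\cI\setminus\cS}|Z_\cS)=h(G|Z_\cS)+h(Z_{\cI\setminus\cS}|Z_\cS,G).\label{eq:split}
\end{equation}
The average of the left side over $\cI$ and $\cS$ is at most $g$. By \eqref{eq:rec} and by \eqref{eq:hidden} for the pair $(\cS,\emptyset)$, the last term is at least $h(\bF|Z_\cS,G)\ge\EE[1-x_\cS]-\xi$. Together with \eqref{eq:G}, this proves \eqref{eq:one}.

Suppose now that $k>2\ell$, and let $\operatorname{avg}_\cT$ denote the average over the $\ell$-subsets of $\cI\setminus\cS$. We have
\begin{align}
\operatorname{avg}_\cT\EE[(1-x_\cS)(1-y_\cT)]-\xi
&\overset{\mathrm{(a)}}{\le}\operatorname{avg}_\cT h(\bF|Z_{\cS\cup\cT},G)\nonumber\\
&\overset{\mathrm{(b)}}{\le}h(Z_{\cI\setminus\cS}|Z_\cS,G)-\operatorname{avg}_\cT h(Z_\cT|Z_\cS,G)\nonumber\\
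&\overset{\mathrm{(c)}}{\le}\Big(1-\frac{\ell}{k-\ell}\Big)h(Z_{\cI\setminus\cS}|Z_\cS,G),\label{eq:han}
\end{align}
where
\begin{enumerate}
\item[(a)] holds by \eqref{eq:hidden}, after dropping the conditioning on $\bF\bV(\cT)$;
\item[(b)] holds by \eqref{eq:rec} and the chain rule;
\item[(c)] holds by Han's inequality \cite[Section 17.6]{Cover}.
\end{enumerate}
The factor in \eqref{eq:han} equals $1/\kappa$. Substituting \eqref{eq:G} and \eqref{eq:han} into \eqref{eq:split} and averaging gives
\begin{align*}
g+(\kappa+1)\xi&\ge\Eb[x_\cS(1-y_\cS)]+\kappa\,\Eb[(1-x_\cS)(1-y_\cT)]\\
&=\kappa-(\kappa-1)\bar x-(\kappa+1)\bar y+\Eb[y_\cS(1-x_\cS)]+\kappa\,\Eb[x_\cS y_\cT].
\end{align*}
Since $\kappa>1$ and $\kappa-(\kappa-1)\alpha-(\kappa+1)\beta=1-2\beta+\theta$, this proves \eqref{eq:two}.
\end{proof}

We also need a consequence of the Erd\H{o}s--Ko--Rado theorem, of the kind that underlies Hilton's theorem \cite{Hilton}. Two families of sets are \emph{cross-intersecting} if every member of one meets every member of the other. For a family of $r$-subsets of a ground set, $\mu$ denotes its proportion among all $r$-subsets.

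\begin{lem}\label{lem:ekr}
If $\nu\ge2r\ge2$ and $\cP,\cQ\subseteq[\nu]^{=r}$ are cross-intersecting, then
\[
(\nu-r)\,\mu(\cP\cap\cQ)\le r\,\big(1-\mu(\cP\cup\cQ)\big).
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:ekr}.
\end{proof}

To apply it, we form random families $\cX,\cY\subseteq[N]^{=\ell}$. Given $(J,s)$, put each $\cS$ in $\cX$ with probability $x_\cS$ and in $\cY$ with probability $y_\cS$, making all these choices independently. Then
\begin{equation}
\EE[\mu(\cX)]=\bar x,\qquad\EE[\mu(\cY)]=\bar y,\qquad\EE[\mu(\cX\cap\cY)]=\Eb[x_\cS y_\cS].\label{eq:round}
\end{equation}

We now prove the upper bounds in Theorems~\ref{th:rate} and~\ref{th:strag}(i). Discarding $N-k$ servers preserves \eqref{eq:rec} and \eqref{eq:priv} and does not increase $\Gamma$, so we may take $N=k$.

Suppose first that $k\le2\ell$ and $\alpha+\beta<1$. Two $\ell$-sets cover $[k]$, so \eqref{eq:cover} gives $3\xi\ge1-\alpha-\beta$. With $\epsilon=(1-\alpha-\beta)/6$, this reads $\gamma(\Gamma+K_0)\ge\epsilon$. Hence $\Gamma=\Omega(D)$, and $\Cp_D=O(1/D)$ by \eqref{eq:LG}.

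Suppose next that the parameters are admissible. A scheme with $\Gamma>2/\Cp^*$ has rate below $\Cp^*/2$, so we may assume $\Gamma\le2/\Cp^*$ and use \eqref{eq:xismall}. By \eqref{eq:LG} and \eqref{eq:cap}, it suffices to prove
\begin{equation}
g\ge1-\eta+\delta-O(\xi).\label{eq:goal}
\end{equation}

\emph{Case 1: $\delta=0$.} By \eqref{eq:one} and \eqref{eq:bars}, $g\ge1-\beta-3\xi$. By \eqref{eq:hidden} with $\cS=\cT=\emptyset$ and \eqref{eq:rec}, $\Gamma\ge1-\xi$, so $g\ge1-\ell/k-\xi$. These two bounds give \eqref{eq:goal}.

\emph{Case 2: $\delta>0$ and $k>2\ell$.} By \eqref{eq:two} and \eqref{eq:bars}, $g\ge1-2\beta+\theta-O(\xi)$. This is \eqref{eq:goal} by \eqref{eq:dpos}.

\emph{Case 3: $\delta>0$ and $k<2\ell$.} Here $1-\eta+\delta=1-\theta$. Let $\cP$ consist of the complements in $[k]$ of the $\ell$-sets outside $\cX$, and let $\cQ$ consist of the complements of the $\ell$-sets outside $\cY$. These families fail to be cross-intersecting only if some $\cS\notin\cX$ and $\cT\notin\cY$ satisfy $\cS\cup\cT=[k]$. By \eqref{eq:cover} and the union bound, this has probability at most $4^k\xi$. Otherwise, Lemma~\ref{lem:ekr} with $(\nu,r)=(k,k-\ell)$ gives
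\[
\ell\,\big(1-\mu(\cX\cup\cY)\big)\le(k-\ell)\,\mu(\cX\cap\cY).
\]
The left side never exceeds $\ell$. Taking expectations and using \eqref{eq:round}, we obtain
\[
(2\ell-k)\,\Eb[x_\cS y_\cS]\le\ell(\bar x+\bar y-1)+\ell4^k\xi.
\]
Thus $\Eb[x_\cS y_\cS]\le\theta+O(\xi)$ by \eqref{eq:bars}, and \eqref{eq:one} gives \eqref{eq:goal}.

\subsection{Local Randomness}\label{sec:convrand}
Let $N=k$, and consider a sequence of schemes with $\liminf\Lambda>0$. By \eqref{eq:LG}, $\Gamma$ is bounded, so we may take $\xi\to0$. By symmetry, it suffices to bound $r_A$. For $0\le j\le k$, let $f(j)$ and $f_0(j)$ be the averages over $\cS\in[k]^{=j}$ of $H(\tA_\cS)/H(\bA)$ and $H(\tA_\cS|\bA)/H(\bA)$, respectively. Both functions vanish at $0$, are nondecreasing, and are concave by submodularity. Also, $f_0(\ell)\le r_A/H(\bA)$.

The difference $\lambda(j)\triangleq f(j)-f_0(j)$ is the average of $\alpha_\cS$. By \eqref{eq:priv}, and by \eqref{eq:cover} with $\cT=[k]\setminus\cS$,
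\begin{equation}
\lambda(\ell)\le\alpha,\qquad\lambda(k-\ell)\ge1-\beta-3\xi,\qquad\lambda(k)\ge1-3\xi.\label{eq:lambda}
\end{equation}
For $j>\ell$, the concavity of $f$ and the monotonicity of $f_0$ give
\[
f_0(\ell)\ge f(\ell)-\alpha\ge\ell\,\frac{f(j)-f(\ell)}{j-\ell}-\alpha\ge\ell\,\frac{\lambda(j)-\alpha}{j-\ell}-\alpha.
\]
Taking $j=k$ yields $f_0(\ell)\ge\frac{\ell(1-\alpha)}{k-\ell}-\alpha-O(\xi)$, as in the one-sided problem \cite{MC}. If $k>2\ell$, taking $j=k-\ell$ yields $f_0(\ell)\ge\theta-\alpha-O(\xi)$. If $k<2\ell$, then
\begin{align*}
\frac{f_0(\ell)}{\ell}&\overset{\mathrm{(a)}}{\ge}\frac{f_0(\ell)-f_0(k-\ell)}{2\ell-k}
=\frac{f(\ell)-f(k-\ell)}{2\ell-k}-\frac{\lambda(\ell)-\lambda(k-\ell)}{2\ell-k}\\
&\overset{\mathrm{(b)}}{\ge}\frac{\lambda(k)-\lambda(\ell)}{k-\ell}-\frac{\lambda(\ell)-\lambda(k-\ell)}{2\ell-k}
\overset{\mathrm{(c)}}{\ge}\frac{1-\alpha}{k-\ell}-\frac{\theta}{\ell}-O(\xi),
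\end{align*}
where
\begin{enumerate}
\item[(a)] holds by the concavity of $f_0$;
\item[(b)] holds by the concavity of $f$ and because $f(k)-f(\ell)\ge\lambda(k)-\lambda(\ell)$;
\item[(c)] holds by \eqref{eq:lambda}.
\end{enumerate}
Together with $r_A\ge0$, these bounds show that $\rho_A\ge\rho(\alpha)$.

\subsection{Stragglers}\label{sec:convstrag}
The hypothesis of Theorem~\ref{th:strag}(ii) implies $\eta=\beta\le\theta$, so $1-\eta+\delta=1-2\beta+\theta$. Suppose that \eqref{eq:free} fails, i.e.,
\[
\zeta\triangleq(N-\ell)\beta-\ell(1-\alpha)>0.
\]
We now keep all $N$ servers, and again assume $\Gamma\le2/\Cp^*$. By the union bound and the definition of $\Phi$, with probability at least $1-4^N\Phi$ we have $\cY\subseteq\cX$ and the families $\cX,\cY$ are cross-intersecting. In that event, Lemma~\ref{lem:ekr} with $(\nu,r)=(N,\ell)$ gives $(N-\ell)\mu(\cY)\le\ell(1-\mu(\cX))$. Taking expectations,
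\[
(N-\ell)\bar y\le\ell(1-\bar x)+N4^N\Phi.
\]
The numbers $a\triangleq\alpha-\bar x+\xi$ and $b\triangleq\beta-\bar y+\xi$ are nonnegative by \eqref{eq:bars}, and the last inequality implies $\zeta\le N4^N(a+b+\Phi)$. Since $\kappa-1\ge1/N$, \eqref{eq:two} gives
\[
g\ge1-2\beta+\theta+\frac{a+b+\Phi}{N}-O(\xi)\ge1-\eta+\delta+\frac{\zeta}{N^24^N}-O(\xi).
\]
Hence $\limsup\Cp_D<\Cp^*$.

\section{Achievability Proof}\label{sec:ach}
We divide the batch into sub-batches and encode each with its own independent randomness. Leakage fractions, numbers of downloaded symbols per entry, and randomness rates then combine linearly. All proportions below are rational, and $m$ is chosen to satisfy the divisibility requirements. Let $\KK=\mathbb{F}_{q^e}$, where $e$ is the least positive integer with $q^e\ge2N$.

\subsection{Coding Scheme}
\subsubsection{Modes with small download}\label{sec:modes}
We use replicated secret sharing \cite{ISN}. To \emph{share} $\bA$, its source writes $\bA=\sum_{\cS\in[N]^{=\ell}}\bA^\cS$, with summands that are uniform subject to this equation, and gives $\bA^\cS$ to the servers outside $\cS$. Any $\ell$ servers miss a summand, so what they receive is independent of $\bA$. The next lemma is a standard construction in gradient coding \cite{YA} and homomorphic secret sharing \cite{FIKW}.

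\begin{lem}\label{lem:sum}
Let $j<k$, and let $e(k-j)$ divide $L$. Suppose that each of finitely many vectors in $\Fq^L$ is known to all servers outside a prescribed set of at most $j$ servers, which may depend on the vector. Then each server can send $L/(k-j)$ symbols so that any $k$ responses determine the sum of the vectors.
\end{lem}
\begin{proof}
It suffices to treat vectors in $\KK^{k-j}$. Choose distinct points $a_1,\dots,a_N,b_1,\dots,b_{k-j}\in\KK$. For each vector, let $P$ be the interpolation polynomial of least degree that takes the entries of the vector at $b_1,\dots,b_{k-j}$ and vanishes at $a_i$ for all $i$ in its prescribed set. Then $\deg P<k$, and every server $i$ can compute $P(a_i)$. Server $i$ sends the sum of these values over all vectors. Any $k$ responses determine the sum of the polynomials, and thus the sum of the vectors.
\end{proof}

Let $c_1\triangleq\frac{k}{k-\ell}$ and, if $k>2\ell$, $c_2\triangleq\frac{k}{k-2\ell}$. We use four modes.

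\emph{Mode S} (only for $k>2\ell$). Both factors are shared. The products are the sum of the terms $\bA^\cS\bB^\cT$, each of which is known outside $\cS\cup\cT$. By Lemma~\ref{lem:sum} with $j=2\ell$, the cost is $c_2$. The leakage pair is $(0,0)$.

\emph{Mode A.} Every server receives $\bA$, and $\bB$ is shared. By Lemma~\ref{lem:sum} with $j=\ell$, the cost is $c_1$. The leakage pair is $(1,0)$.

\emph{Mode B.} This is Mode A with the sources exchanged. The cost is $c_1$, and the leakage pair is $(0,1)$.

\emph{Mode L} (only for $N=k$ or $k>2\ell$). The sub-batch is cut into $N$ equal parts. Server $i$ receives both factors of part $i$ and returns their products. The leakage pair is $(\ell/N,\ell/N)$, and the cost is $1$ if $N=k$.

If $N>k$, the whole sub-batch is also shared as in Mode S, which adds no leakage. Apply a systematic $[2N-k,N]$ MDS code over $\KK$ to the $N$ blocks of products. Its $N-k$ parity blocks are $\Fq$-linear in the products. They are therefore sums of terms known outside sets of size at most $2\ell$, and the servers deliver them by Lemma~\ref{lem:sum}. From any $k$ servers, the user obtains $k$ systematic blocks and all $N-k$ parity blocks, which suffice for decoding. The cost is $\frac kN+(1-\frac kN)c_2$.

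\subsubsection{Codes with little randomness}\label{sec:types}
Let $N=k$. The following codes split the inner dimension. They are a dual-code version of the schemes in \cite{MLG,LMV}, in which a source may omit its mask. Let $i,j\in\{0,\ell\}$ with $p\triangleq k-i-j\ge1$. We call $(i,j)$ the \emph{type} of the code.

Take Reed--Solomon codes $\mathcal{C}_0\subset\mathcal{C}_1\subseteq\KK^k$ of dimensions $i$ and $i+p$. Their duals $\mathcal{C}_1^\perp\subset\mathcal{C}_0^\perp$ are MDS codes of dimensions $j$ and $j+p$. The inner product induces a nondegenerate pairing between $\mathcal{C}_1/\mathcal{C}_0$ and $\mathcal{C}_0^\perp/\mathcal{C}_1^\perp$. We can thus choose $d_1,\dots,d_p\in\mathcal{C}_1$ and $d'_1,\dots,d'_p\in\mathcal{C}_0^\perp$ such that $\langle d_t,d'_{t'}\rangle$ is $1$ for $t=t'$ and $0$ otherwise.

Assume first that $ep$ divides $D$. Convert the rows of $A_s$ to vectors over $\KK$ using a basis of $\KK/\Fq$, and convert the columns of $B_s$ using the trace-dual basis. Each entry of $A_sB_s$ is then the trace of an inner product over $\KK$. Cut these vectors into blocks of length $p$. Encode a block $a$ of a row as $\sum_ta_td_t$ plus a fresh uniform word of $\mathcal{C}_0$. Encode a block $b$ of a column as $\sum_tb_td'_t$ plus a fresh uniform word of $\mathcal{C}_1^\perp$. Each server receives its own coordinate of every word.

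The inner product of the two encoded words is $\sum_ta_tb_t$. For each entry of the product, every server therefore multiplies its coordinates, sums over the blocks, and returns the trace. The user adds the $k$ responses.

Any $\ell$ coordinates of an encoded row block have entropy at most $\ell e$. Given the block, they have entropy $ie$, because $\mathcal{C}_0$ is MDS. The same argument applies to columns. Hence type $(i,j)$ has
\begin{equation}
\text{leakage at most }\Big(\min\big(1,\tfrac{\ell-i}{p}\big),\min\big(1,\tfrac{\ell-j}{p}\big)\Big)\quad\text{and randomness rates }\Big(\frac ip,\frac jp\Big).\label{eq:type}
\end{equation}
For general $D$, fewer than $ep$ columns of $A_s$ and rows of $B_s$ are left over. We split them into $k$ additive shares, which the servers return unchanged. This leaks nothing and takes $O(1)$ downloaded and random symbols per product. The cost stays bounded, and \eqref{eq:type} holds up to $O(1/D)$ in the randomness rates.

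\subsection{Analysis of the Coding Scheme}
\subsubsection{Rate}\label{sec:achrate}
For any $N\ge k$, the sources can share both factors and the user can download them by Lemma~\ref{lem:sum} with $j=\ell$. This shows that $\Cp_D=\Omega(1/D)$.

Let $N=k$, and let the parameters be admissible. Use Modes L, A, B, and S on fractions $\sigma,u,v,w$ of the batch. The leakage pair is $(u+\sigma\ell/k,\ v+\sigma\ell/k)$, and the cost is at most
\begin{equation}
\sigma+(u+v)c_1+wc_2=c_1\Big(1-\frac{\sigma\ell}{k}+\frac{w\ell}{k-2\ell}\Big),\label{eq:cost}
\end{equation}
where the terms in $w$ are absent if $k\le2\ell$.

\emph{Case 1: $\delta=0$.} Take $\sigma=k\eta/\ell$, $u=1-\sigma$, and $v=w=0$. The leakage of $\bB$ is $\eta\le\beta$. If $\eta=\ell/k$, then the leakage of $\bA$ is $\ell/k\le\alpha$. Otherwise $\eta=\beta$, and the leakage of $\bA$ is $1-k\beta/\ell+\beta$. This is at most $\alpha$ if and only if $\ell(1-\alpha-\beta)\le(k-2\ell)\beta$. That inequality follows from $\delta=0$ when $k\neq2\ell$ and from admissibility when $k=2\ell$.

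\emph{Case 2: $\delta>0$ and $k>2\ell$.} Here $\eta=\beta$. Take $\sigma=k\beta/\ell$, $u=\alpha-\beta$, $v=0$, and $w=(k-2\ell)\delta/\ell$. These fractions sum to $1$, and the leakage pair is $(\alpha,\beta)$.

\emph{Case 3: $\delta>0$ and $k<2\ell$.} Here $0\le\theta<\eta$. Take $\sigma=k\theta/\ell$, $u=\alpha-\theta$, $v=\beta-\theta$, and $w=0$. These fractions sum to $1$, and the leakage pair is $(\alpha,\beta)$.

In each case, \eqref{eq:cost} equals $c_1(1-\eta+\delta)=1/\Cp^*$. By \eqref{eq:LG}, $\Cp_D\ge(1-q^{E-D})\Cp^*$, which completes the proof of Theorem~\ref{th:rate}.

\subsubsection{Local Randomness}\label{sec:achrand}
We mix the codes of Section~\ref{sec:types} to obtain rates at most $(\rho(\alpha),\rho(\beta))$.

Suppose that $k>2\ell$. If $\beta\ge\ell/k$, then type $(0,0)$ is private and uses no randomness. Otherwise, let $\alpha'\triangleq\min\big(\alpha,\frac{\ell(1-\beta)}{k-\ell}\big)\ge\beta$. The point $(\alpha',\beta)$ lies in the triangle with vertices $(0,0)$, $(\frac{\ell}{k-\ell},0)$, and $(\frac\ell k,\frac\ell k)$. By \eqref{eq:type}, these are the leakage pairs of types $(\ell,\ell)$, $(0,\ell)$, and $(0,0)$. At each vertex, the expression $\theta$ in \eqref{eq:param} equals $\ell/p$, so each randomness rate equals $\theta$ minus the corresponding leakage. Since $\theta$ is affine in the leakage pair, the mixture with leakage $(\alpha',\beta)$ has randomness rates $(\theta'-\alpha',\theta'-\beta)$, where $\theta'\triangleq\frac{\ell(1-\alpha'-\beta)}{k-2\ell}$. If $\alpha'=\alpha$, these rates are $(\theta-\alpha,\theta-\beta)$. If not, then $\theta'=\alpha'$, and they are $\big(0,\frac{\ell(1-\beta)}{k-\ell}-\beta\big)$.

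Suppose that $k\le2\ell$. Types $(0,0)$, $(0,\ell)$, and $(\ell,0)$ satisfy the leakage bounds of Modes L, A, and B. Use them with the fractions $\sigma,u,v$ from Section~\ref{sec:achrate}. The randomness rates are $\frac{\ell}{k-\ell}(v,u)$. In Case 1, this pair is $(0,0)$ or $\big(0,\frac{\ell(1-\beta)}{k-\ell}-\beta\big)$. In Case 3, we have $v=1-\sigma-u=1-\alpha-\frac{(k-\ell)\theta}{\ell}$, and similarly for $u$. The pair is then $\big(\frac{\ell(1-\alpha)}{k-\ell}-\theta,\frac{\ell(1-\beta)}{k-\ell}-\theta\big)$.

Each of these pairs is at most $(\rho(\alpha),\rho(\beta))$, which completes the proof of Theorem~\ref{th:rand}.

\subsubsection{Stragglers}\label{sec:achstrag}
Let $N\ge k$. If $k>2\ell$, then Mode S has cost $c_2$. If $\alpha+\beta\ge1$, then Modes A and B with fractions $\alpha$ and $1-\alpha$ are private and have cost $c_1$. Thus $\liminf\Cp_D>0$ for admissible parameters.

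Finally, suppose that $k>2\ell$ and that \eqref{eq:free} holds. Use Modes L, A, and S with fractions $\sigma=N\beta/\ell$, $u=\alpha-\beta$, and $w=1-\sigma-u$, where $w\ge0$ by \eqref{eq:free}. The leakage pair is $(\alpha,\beta)$, and the cost is at most
\[
\frac{k\beta}{\ell}+(\alpha-\beta)c_1+\Big(1-\frac{k\beta}{\ell}-\alpha+\beta\Big)c_2=c_1(1-2\beta+\theta)=\frac{1}{\Cp^*}.
\]
This completes the proof of Theorem~\ref{th:strag}.

\section{Concluding remarks}\label{sec:concl}
For two separately encoded uniform batches with fixed outer dimensions and growing inner dimension, we determined the limiting capacity and the optimal local randomness under fractional leakage when all servers respond. We also showed that a total leakage $\alpha+\beta\ge1$ is necessary and sufficient for a non-vanishing rate without an honest majority, whatever the number of stragglers. We did not determine the capacity for finite $D$, its limit for $N>k$ in general, or the joint trade-off between download and randomness. Our model also places no constraint on upload or computation.

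\appendices
\section{Proof of Lemma~\ref{lem:main}}\label{app:main}
If $\gamma>1$, then $\xi>1$, and zero families satisfy the lemma. We therefore assume $\gamma\le1$.

\subsection{Choice of the subspaces}
Every subspace of $\Fq^{1\times C}$ is the row space of a $C\times C$ matrix, so there are at most $q^{mC^2}$ row families. Fix $\cS\subseteq[N]$. For a realization $(a,\tilde a)$ of $(\bA,\tA_\cS)$ and a row family $\bU$, define
\[
\imath(\bU)\triangleq\log\PP[\bU\bA=\bU a\,|\,\tA_\cS=\tilde a]+D\dim\bU.
\]
For $\tau\in(0,1)$, let $\bU_\tau(\cS)$ be the row family that maximizes $\imath(\bU)-\tau D\dim\bU$, with ties broken by a fixed order. It is a function of $(\bA,\tA_\cS)$. For $\cS=\emptyset$, we have $\imath\equiv0$, so $\bU_\tau(\emptyset)$ is zero. Define column families $\bV_\tau(\cS)$ from $(\bB,\tB_\cS)$ in the same way.

\begin{lem}\label{lem:sweep}
We have
\[
\frac{1}{mC}\int_0^1\EE[\dim\bU_\tau(\cS)]\,d\tau\le\alpha_\cS+\frac CD,\qquad
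\frac{1}{mE}\int_0^1\EE[\dim\bV_\tau(\cS)]\,d\tau\le\beta_\cS+\frac ED.
\]
\end{lem}
\begin{proof}
We prove the first inequality. For a fixed realization, $\varphi(\tau)\triangleq\max_\bU\{\imath(\bU)-\tau D\dim\bU\}$ is continuous and piecewise linear. Its derivative is $-D\dim\bU_\tau(\cS)$ at all but finitely many points. Since $\imath(\bU)\le D\dim\bU$, with equality for the zero family, $\varphi(1)=0$. Hence
\[
D\int_0^1\dim\bU_\tau(\cS)\,d\tau=\varphi(0)=\max_\bU\imath(\bU).
\]
Let $\imath^*$ be the value of $\imath$ at the family of full spaces, so that $\EE[\imath^*]=I(\bA;\tA_\cS)=\alpha_\cS mCD$. For a fixed $\bU$, every value of $\bU a$ has $q^{mCD-D\dim\bU}$ preimages $a$. Therefore,
\[
\EE\big[q^{\imath(\bU)-\imath^*}\,\big|\,\tA_\cS=\tilde a\big]\le q^{D\dim\bU-mCD}\sum_a\PP[\bU\bA=\bU a\,|\,\tA_\cS=\tilde a]=1.
\]
By Jensen's inequality, $\EE[\max_\bU\imath(\bU)-\imath^*]\le\log\sum_\bU\EE[q^{\imath(\bU)-\imath^*}]\le mC^2$. Dividing by $mCD$ completes the proof.
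\end{proof}

Let $\tau$ be uniform on $(0,1-\epsilon)$ and independent of the scheme. Let $\tau'\triangleq1-\epsilon-\tau$, which has the same distribution. Define
\[
\bU(\cS)\triangleq\bU_\tau(\cS),\quad\bV(\cS)\triangleq\bV_{\tau'}(\cS),\quad
J_A\triangleq(\bU(\cS))_{\cS\subseteq[N]},\quad J_B\triangleq(\bV(\cS))_{\cS\subseteq[N]},
\]
and $J\triangleq(\tau,J_A,J_B)$. By Lemma~\ref{lem:sweep}, $(1-\epsilon)\EE[x_\cS]\le\alpha_\cS+C/D$. Since $x_\cS\le1$ and $C/D\le\gamma$, we get $\EE[x_\cS]\le\alpha_\cS+\xi$. The same argument applies to $y_\cT$, which proves \eqref{eq:size}.

It remains to prove \eqref{eq:hidden}. It suffices to do so for each value of $\tau$, which we fix from now on.

\subsection{Entropy of products of dense sources}
\begin{lem}\label{lem:ext}
Let $\mathbf{X}=(X_s)_{s\in[m]}$ and $\mathbf{Y}=(Y_s)_{s\in[m]}$ be independent of each other, with $X_s\in\Fq^{C_s\times D}$, $Y_s\in\Fq^{D\times E_s}$, $C_s\le C$, and $E_s\le E$. Suppose that, for all row and column families $\bU'$ and $\bV'$ of the corresponding sizes and all values $z$,
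\[
\PP[\bU'\mathbf{X}=z]\le q^{\Delta_A-(1-\tau)D\dim\bU'},\qquad
\PP[\mathbf{Y}\bV'=z]\le q^{\Delta_B-(1-\tau')D\dim\bV'}.
\]
Then
\[
H\big((X_sY_s)_{s\in[m]}\big)\ge\sum_sC_sE_s-\gamma(\Delta_A+\Delta_B)-\epsilon m.
\]
\end{lem}
\begin{proof}
Let $\Delta\triangleq\Delta_A+\Delta_B$, let $P$ be the distribution of $(X_sY_s)_s$, and let $\chi$ be a nontrivial additive character of $\Fq$. For $M=(M_s)_s$ with $M_s\in\Fq^{E_s\times C_s}$, define
\[
\widehat P(M)\triangleq\EE\Big[\chi\Big(\sum_s\operatorname{tr}(M_sX_sY_s)\Big)\Big],\qquad r\triangleq\sum_s\operatorname{rank}M_s.
\]
Take rank factorizations $M_s=\sum_jv_{s,j}u_{s,j}$. The argument of $\chi$ becomes $\sum_{s,j}(u_{s,j}X_s)(Y_sv_{s,j})$. This is the inner product of two independent vectors in $\Fq^{Dr}$, say with distributions $P_1$ and $P_2$. The matrix $(\chi(\langle z,z'\rangle))_{z,z'}$ is $q^{Dr/2}$ times a unitary matrix. Hence, as in \cite{CG},
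\[
|\widehat P(M)|^2\le q^{Dr}\|P_1\|_2^2\|P_2\|_2^2\le q^{Dr}\|P_1\|_\infty\|P_2\|_\infty\le q^{\Delta-\epsilon Dr},
\]
where the last step uses the hypothesis and $\tau+\tau'=1-\epsilon$. Since $|\widehat P(M)|\le1$ and $\gamma\le1$, \eqref{eq:xi} and $q\ge2$ give
\[
|\widehat P(M)|^2\le|\widehat P(M)|^{2\gamma}\le q^{\gamma\Delta}q^{-(C+E)r}(\epsilon/2)^r.
\]
For each $s$, at most $q^{(C+E)j}$ matrices $M_s$ have rank $j$. By Parseval's identity,
\[
q^{\sum_sC_sE_s}\|P\|_2^2=\sum_M|\widehat P(M)|^2\le q^{\gamma\Delta}\Big(\sum_{j\ge0}(\epsilon/2)^j\Big)^m\le q^{\gamma\Delta+\epsilon m},
\]
because $(1-\epsilon/2)^{-1}\le2^\epsilon$ for $\epsilon\in(0,1)$. The lemma follows because the entropy of $P$ is at least $-\log\|P\|_2^2$.
\end{proof}

\subsection{Proof of \eqref{eq:hidden}}
Let $\omega_A\triangleq(\bA,R_A)$ and $\omega_B\triangleq(\bB,R_B)$, which are independent. Define
\begin{align*}
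W_A&\triangleq\big(\tA_\cS,\bU(\cS),\bU(\cS)\bA\big),& M_A&\triangleq\big(J_A,Z_\cT,\bF\bV(\cT)\big),\\
W_B&\triangleq\big(\tB_\cT,\bV(\cT),\bB\bV(\cT)\big),& M_B&\triangleq\big(J_B,Z_{\cS\setminus\cT},\bU(\cS)\bF\big).
\end{align*}
The variable $W_A$ is a function of $\omega_A$. The variable $M_A$ is a function of $(\omega_A,W_B)$, because $W_B$ contains $\tB_\cT$ and $(A_sB_s)v=A_s(B_sv)$. Likewise, $W_B$ is a function of $\omega_B$, and $M_B$ is a function of $(\omega_B,W_A)$. Consequently, any event
\[
\mathcal{E}=\{W_A=w_A,\,W_B=w_B,\,M_A=m_A,\,M_B=m_B\}
\]
is the intersection of an event for $\omega_A$ and an event for $\omega_B$. Fix such an event of positive probability. Given $\mathcal{E}$, the variables $\omega_A$ and $\omega_B$ are independent.

Write $w_A=(\tilde a,\bU,z)$, and let $\mathcal{E}_0\triangleq\{\tA_\cS=\tilde a,\ \bU\bA=z\}$. The law of $\omega_A$ given $\mathcal{E}$ is obtained from its law given $\mathcal{E}_0$ by conditioning on a further event of probability
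\begin{equation}
q^{-\Delta_A}\triangleq\PP[\bU(\cS)=\bU\,|\,\mathcal{E}_0]\cdot\PP[M_A=m_A\,|\,W_A=w_A,W_B=w_B].\label{eq:Delta}
\end{equation}
Choose a family $\bU^c$ of complements of the spaces in $\bU$, and put $\mathbf{X}\triangleq\bU^c\bA$. Let $\bU'$ be a family of subspaces of these complements, and let $z'$ be a value of $\bU'\bA$ that is possible given $\mathcal{E}$. Then there is a realization $(a,\tilde a)$ with $\bU a=z$ and $\bU'a=z'$ at which $\bU$ is the maximizer. At this realization, $\imath(\bU+\bU')-\imath(\bU)\le\tau D\dim\bU'$. Since the sum $\bU+\bU'$ is direct, this means that
\[
\PP[\bU'\bA=z'\,|\,\mathcal{E}_0]\le q^{-(1-\tau)D\dim\bU'}.
\]
It follows that $\PP[\bU'\bA=z'\,|\,\mathcal{E}]\le q^{\Delta_A-(1-\tau)D\dim\bU'}$ for every $z'$. Define $\Delta_B$, $\bV^c$, and $\mathbf{Y}\triangleq\bB\bV^c$ symmetrically. Given $\mathcal{E}$, the pair $(\mathbf{X},\mathbf{Y})$ satisfies the hypotheses of Lemma~\ref{lem:ext}, and $(X_sY_s)_s$ is a function of $\bF$. Averaging the conclusion of that lemma over $\mathcal{E}$, we obtain
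\begin{equation}
H(\bF|W_A,W_B,M_A,M_B)\ge mCE\,\EE[(1-x_\cS)(1-y_\cT)]-\gamma\,\EE[\Delta_A+\Delta_B]-\epsilon m.\label{eq:avg}
\end{equation}

We now bound $\EE[\Delta_A]$. The expected reciprocal of the first factor in \eqref{eq:Delta} is at most
\[
\sum_\bU\sum_{\tilde a,z}\PP[\tA_\cS=\tilde a,\ \bU\bA=z]\le q^{mC^2}.
\]
By Jensen's inequality,
\[
\EE[\Delta_A]\le mC^2+H(M_A)\le(1+2^N)mC^2+H(Z_\cT)+mCE.
\]
Similarly, $\EE[\Delta_B]\le(1+2^N)mE^2+H(Z_{\cS\setminus\cT})+mCE$. Since $|\cS\cup\cT|\le k$, we have $H(Z_\cT)+H(Z_{\cS\setminus\cT})\le\Gamma mCE$. Thus $\EE[\Delta_A+\Delta_B]\le(\Gamma+K_0)mCE$.

Finally, for the fixed value of $\tau$, the pair $(M_A,M_B)$ determines $J$, $Z_{\cS\cup\cT}$, $\bU(\cS)\bF$, and $\bF\bV(\cT)$. Conditioning only on these variables cannot decrease the left side of \eqref{eq:avg}. Dividing by $mCE$ proves \eqref{eq:hidden}.

\section{Proof of Lemma~\ref{lem:ekr}}\label{app:ekr}
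The Erd\H{o}s--Ko--Rado theorem \cite{EKR} states that, for $\nu\ge2r$, a pairwise intersecting family of $r$-subsets of $[\nu]$ has at most $\binom{\nu-1}{r-1}$ members. This is the number of $r$-subsets that contain a given point.

Fix $j\in[\nu]$. Every member of $\cP\cap\cQ$ meets every member of $\cP\cup\cQ$. Hence the members of $\cP\cap\cQ$ that avoid $j$, together with the members of $\cP\cup\cQ$ that contain $j$, form a pairwise intersecting family. By the theorem,
\[
\big|\{\cS\in\cP\cap\cQ:j\notin\cS\}\big|\le\big|\{\cS\in[\nu]^{=r}\setminus(\cP\cup\cQ):j\in\cS\}\big|.
\]
Summing over $j\in[\nu]$ and dividing by $\binom{\nu}{r}$ proves the lemma.

\end{document}
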